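# A CONVERSE FOR ADAPTIVE BLACKWELL ALGORITHMS, AND SWAP REGRET OF MIXED ACTIONS WITHOUT THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon recently introduced a class of approachability algorithms that need no tuning. They compose an oracle with Follow the Regularized Leader on a cone. We prove converse theorems for this class when the outcome is affine in the action and linear in the payoff vector, and the oracle is unique on an open cone of comparators. This setting includes online linear optimization and swap regret.

For bounded payoff vectors, if some anytime algorithm has regret at most $(B(x)+o(1))\sqrt T$ against each comparator $x$ in the open cone, then an algorithm of the class has the same leading coefficient, with $T$ replaced by the sum of squared payoff norms. Action sets may be unbounded. When the closure of the cone contains no line, every scale-free bound is likewise matched, non-asymptotically and with arbitrarily small loss. Both results characterize the achievable bounds by a curvature inequality involving only the outcomes of the oracle.

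We then apply this criterion to $n$ actions, with regret measured on mixed actions. We obtain an algorithm with swap regret $O(\sqrt{nT})$ and another with internal regret $O(\sqrt T)$. This removes the factor $\sqrt{\log n}$ from both classical bounds, and both orders are optimal as $T\to\infty$. The swap regret algorithm is not shown to be computationally efficient.

**Contents**

1. Introduction
2. Approachability with a unique oracle
3. Curvature along the oracle
4. Arbitrary payoff vectors
5. Bounded payoff vectors
6. Online linear optimization
7. Internal regret
8. Swap regret
9. Conclusion and perspectives

References

Appendix

## 1. Introduction

1.1. **Adaptive approachability algorithms.** In Blackwell's approachability (Blackwell, 1956), a Decision Maker tries to keep a sum $R_T$ of outcome vectors close to a target. For a conic target, this amounts to bounding $\langle R_T,x\rangle$ for each *comparator* $x$ in the polar cone. A standard method selects a comparator by online linear optimization (OLO), and asks an oracle for an action that is safe against it (Abernethy et al., 2011).

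Kwon (2026) observed that this method tunes itself when the comparator is selected by Follow the Regularized Leader (FTRL) with a regularizer that is homogeneous of degree 2. With a constant regularizer, the action depends only on the cumulative outcome. The guarantee nevertheless scales with $\sqrt{V_T}$, where $V_T$ is the sum of squared payoff norms. Using *relaxed* oracles, defined on a dense subcone, and partly homogeneous regularizers, Kwon also treats unconstrained OLO.

These are sufficient conditions. We ask whether anything is lost by restricting attention to such algorithms, and which regularizers are the right ones. The answer is not obvious: Dann et al. (2024) showed that the auxiliary OLO problem can have a much worse minimax rate than the approachability problem it is meant to solve.

1.2. **Swap and internal regret.** Let $a_t\in\Delta_n$ be the mixed action at stage $t$, and $u_t\in\mathbb R^n$ the payoff vector. For $1\leqslant k\leqslant n$, set

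$$\operatorname{Reg}^{(k)}_T=\max_{\phi}\sum_{t=1}^T\sum_{i=1}^n a_t(i)\big(u_t(\phi(i))-u_t(i)\big),$$

where $\phi$ ranges over the self-maps of $\{1,\dots,n\}$ that move at most $k$ points. The case $k=1$ is *internal regret*, and $k=n$ is *swap regret*.

For payoffs in $[-1,1]$, the classical bounds are $O(\sqrt{T\log n})$ for internal regret (Cesa-Bianchi and Lugosi, 2003; Stoltz and Lugosi, 2005) and $O(\sqrt{nT\log n})$ for swap regret (Blum and Mansour, 2007). Stoltz (2005) proved a lower bound of order $\sqrt T$ for internal regret, leaving a logarithmic gap.

Ito (2020) showed that $\sqrt{nT\log n}$ is optimal when swap regret is measured on *sampled* actions. For mixed actions, Dagan et al. (2024) and Peng and Rubinstein (2024) improved the upper bound at short horizons, and proved lower bounds of order $\sqrt{nT}$, up to polylogarithmic factors, at long horizons. To our knowledge, the classical upper bounds have remained the best ones at long horizons.

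1.3. **Contributions.** We work with outcomes that are affine in the action and linear in the payoff vector. The converse theorems also assume that the oracle is unique on an open cone of comparators.

Section 3 replaces strong convexity by *curvature along the oracle*. At a point $x$, the regularizer has to control only the outcomes of the action played at $x$. Sections 4 and 5 show that this condition is necessary as well as sufficient, in a global form for arbitrary payoff vectors and in a local form for bounded ones. The reason is that the squared worst-case regret of any algorithm, viewed as a function of the comparator, is itself curved.

In particular, for bounded payoff vectors, a constant regularizer recovers the leading coefficient of any anytime algorithm at every comparator in the open cone, with $V_T$ in place of $T$ (Theorem 5.3). Such a guarantee always exists in our setting, even with unbounded actions (Corollary 5.5). Section 6 computes the optimal coefficients for Euclidean OLO.

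Sections 7 and 8 show that curvature along the oracle can be substantially weaker than strong convexity. With $V_T=\sum_t\|u_t\|_\infty^2$, and without knowledge of the horizon or the payoff scale:

- one algorithm guarantees $\operatorname{Reg}^{(k)}_T\leqslant460\sqrt{k\log_2(2k)\,V_T}$ for all $k$ simultaneously (Theorem 7.2);
- another guarantees $\operatorname{Reg}^{(n)}_T\leqslant C\sqrt{nV_T}$ for a universal constant $C$ (Theorem 8.1).

Proposition 8.5 gives asymptotic lower bounds of the same order for $k=1$ and $k=n$.

1.4. **Related work.** Potential-based approachability goes back to Hart and Mas-Colell (2001). Fixed-point oracles for regret against a family of maps are studied by Gordon et al. (2008). Grand-Clément et al. (2026) develop Kwon's conic construction for general OLO domains.

For OLO, universality of mirror descent up to logarithmic factors is due to Srebro et al. (2011), and universality of FTRL up to a constant factor to Gatmiry et al. (2025). Our converse theorems preserve the coefficient itself and apply beyond OLO.

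Extracting a convex function from a martingale inequality is an idea of Pisier (1975). It is close to the Burkholder method, which Foster et al. (2018) used to derive potentials from regret bounds. The limit in Section 5 follows the argument of Barles and Souganidis (1991). The explicit functions in Section 6 are dual to the potentials of Harvey et al. (2020) and Zhang et al. (2022, 2024).

1.5. **Definitions and notation.** For a convex function $h$, we write $h^*$ for its conjugate and

$$D_h(x',x)=h(x')-h(x)-h'(x;x'-x),$$

where $h'$ is the directional derivative. This quantity is nonnegative and additive in $h$. For each $y\in\partial h(x)$, it is at most $h(x')-h(x)-\langle y,x'-x\rangle$.

A function is *2-homogeneous* if $h(sx)=s^2h(x)$ for $s>0$. A *regularizer* is a proper, lower semicontinuous convex function whose conjugate is finite everywhere. Mixed actions are row vectors.

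## 2. Approachability with a unique oracle

Let $\mathcal A$ be a closed convex subset of a finite-dimensional space, and $\|\cdot\|$ a norm on $\mathbb R^n$. Let $\rho\colon\mathcal A\times\mathbb R^n\to\mathbb R^d$ be affine in its first variable and linear in its second.

At stage $t$, the Decision Maker chooses $a_t\in\mathcal A$ as a function of $u_1,\dots,u_{t-1}$. Nature then chooses a payoff vector $u_t$. Set

$$R_T=\sum_{t=1}^T\rho(a_t,u_t),\qquad V_T=\sum_{t=1}^T\|u_t\|^2,\qquad N(a,x)=\max_{\|u\|\leqslant1}\langle\rho(a,u),x\rangle .$$

The function $N$ is continuous, convex in $a$, and a seminorm in $x$. An *oracle* on a cone is a map $\mathfrak a$ satisfying $N(\mathfrak a(x),x)=0$. We write $N_x=N(\mathfrak a(x),\cdot)$, so that

$$N_x(x')=N_x(x'-x).$$

**Definition 2.1.** A nonempty open convex cone $\mathcal K\subsetneq\mathbb R^d$ is *determinate* if, for each $x\in\mathcal K$, exactly one action $\mathfrak a(x)$ satisfies $N(\mathfrak a(x),x)=0$.

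The map $\mathfrak a$ is then constant along rays. Given any value at the origin, it is a relaxed oracle in the sense of Kwon (2026). We write $\delta(x)$ for the Euclidean distance from $x$ to the complement of $\mathcal K$. On $\operatorname{cl}\mathcal K$, this function is concave, positively homogeneous and at most $\|x\|_2$.

**Example 2.2.** The following cones are determinate.

(i) *OLO.* Let $\mathcal A\subset\mathbb R^n$ have nonempty interior, and let $\rho(a,u)=(u,-\langle u,a\rangle)$. Take $\mathcal K=\{(\xi a,\xi):\xi>0,\ a\in\operatorname{int}\mathcal A\}$. The regret against $a$ is $\langle R_T,(a,1)\rangle$.

(ii) *Swap regret.* Let $\mathcal A=\Delta_n$ and $\rho(a,u)_{ij}=a(i)(u(j)-u(i))$. Project the outcomes onto the space of matrices with equal row sums. Let $\mathcal K$ consist of the positive multiples of stochastic matrices $Q$ with positive entries. The oracle returns the invariant distribution of $Q$. For the $\ell^\infty$ payoff norm, $N(a,sQ)=s\|aQ-a\|_1$.

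(iii) *Unconstrained affine deviations.* Let $\mathcal A=\mathbb R^n$, $\rho(a,u)=(u,-u\otimes a)$ and $\mathcal K=\{(w,M):M+M^\top\succ0\}$. The oracle is $M^{-1}w$. The quantity $\langle R_T,(w,M)\rangle$ is the regret against the map $a\mapsto a+w-Ma$.

**Lemma 2.3.** *Let $\mathcal K$ be determinate. If $x_j\to x\in\mathcal K$ and $N(a_j,x_j)\to0$, then $a_j\to\mathfrak a(x)$. In particular, $\mathfrak a$ is continuous on $\mathcal K$.*

*Proof.* Put $a=\mathfrak a(x)$, and suppose that $\|a_j-a\|_2\geqslant\varepsilon$ along a subsequence. Let $a'_j$ be the point of $[a,a_j]$ at distance $\varepsilon$ from $a$. Convexity gives $N(a'_j,x_j)\to0$. Any limit point $a'$ satisfies $N(a',x)=0$ and $a'\ne a$, a contradiction. □

In Sections 3 to 5, $\mathcal K$ denotes a determinate cone.

## 3. Curvature along the oracle

Let $g$ be a regularizer, and let $\mathfrak a$ be an oracle defined wherever $g$ has a subgradient. The associated algorithm is

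$$x_t\in\operatorname*{arg\,max}_x\{\langle R_{t-1},x\rangle-g(x)\},\qquad a_t=\mathfrak a(x_t).\tag{FTRL}$$

Kwon (2026) also requires strict convexity, which the regularizers of Sections 4 and 5 satisfy. Our analysis applies to any choice of maximizer.

**Lemma 3.1.** *Let $g\geqslant0$, and let the payoff vectors belong to a set $\mathcal U$. Suppose that*

$$g(x')-g(x)-\langle y,x'-x\rangle\geqslant\|u\|N_x(x')-\tfrac12\|u\|^2\tag{1}$$

*whenever $y\in\partial g(x)$, $x'\in\operatorname{dom}g$ and $u\in\mathcal U$. Then (FTRL) guarantees $g^*(R_T)\leqslant V_T/2$. If $g$ is 2-homogeneous, it guarantees $\langle R_T,x\rangle\leqslant\sqrt{2g(x)V_T}$ for $x\in\operatorname{dom}g$.*

*Proof.* Since $R_{t-1}\in\partial g(x_t)$,

$$g^*(R_t)-g^*(R_{t-1})=\sup_{x'}\Big\{\langle\rho(a_t,u_t),x'\rangle-\big(g(x')-g(x_t)-\langle R_{t-1},x'-x_t\rangle\big)\Big\}\leqslant\tfrac12\|u_t\|^2.$$

Sum over $t$ and use $g^*(0)\leqslant0$. For the second claim, apply the Fenchel–Young inequality at $sx$ and optimize over $s>0$. □

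**Definition 3.2.** A convex function $h\colon\mathcal K\to\mathbb R_+$ is *curved* if

$$D_h(x',x)\geqslant\tfrac12N_x(x')^2,\qquad x,x'\in\mathcal K.\tag{2}$$

It suffices to check (2) at the points $x$ where $h$ is differentiable. Indeed, every subgradient at $x$ is a convex combination of limits of nearby gradients (Rockafellar, 1970, Theorem 25.6), and $N_x$ is continuous in $x$.

The following criterion will be used in both applications. It needs only an oracle, and $x$ may lie on the boundary of the cone.

**Lemma 3.3.** *Let $f\geqslant0$ be convex and positively homogeneous on a convex cone, and let $f(x)>0$. Suppose that, for every $p\in\partial f(x)$ and every $x'$ in the cone,*

$$N_x(x')\leqslant f(x'),\qquad N_x(x')^2\leqslant f(x')\big(f(x')-\langle p,x'\rangle\big).$$

*Then $h=f^2/2$ satisfies $h(x')-h(x)-\langle y,x'-x\rangle\geqslant\frac12N_x(x')^2$ for every $y\in\partial h(x)$.*

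*Proof.* We have $y=f(x)p$ with $p\in\partial f(x)$ and $\langle p,x\rangle=f(x)$. The left-hand side is therefore

$$\tfrac12f(x')^2+\tfrac12f(x)^2-f(x)\langle p,x'\rangle\geqslant\tfrac12\big(f(x')^2-\langle p,x'\rangle_+^2\big).$$

Use the first hypothesis if $\langle p,x'\rangle\leqslant0$, and the second otherwise. □

## 4. Arbitrary payoff vectors

In this section, Nature may choose any $u_t\in\mathbb R^n$.

**Theorem 4.1.**

*(i) Let $B\colon\mathcal K\to\mathbb R_+$. Suppose that some algorithm guarantees $\langle R_T,x\rangle\leqslant B(x)\sqrt{V_T}$ for all $T$ and all $x\in\mathcal K$. Then there is a curved 2-homogeneous function $h\leqslant B^2/2$.*

*(ii) Suppose that $\operatorname{cl}\mathcal K$ contains no line. For each curved 2-homogeneous $h$ and each $\varepsilon>0$, there is a 2-homogeneous regularizer for which (FTRL) guarantees*

$$\langle R_T,x\rangle\leqslant\big(\sqrt{2h(x)}+\varepsilon\|x\|_2\big)\sqrt{V_T},\qquad T\geqslant1,\ x\in\mathcal K.$$

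*Proof.* (i) Define

$$h(x)=\sup\big\{s\langle R,x\rangle-s^2V/2\big\},$$

where $s>0$ and $(R,V)$ ranges over the values produced by the algorithm on finite histories, including the empty one. This function is convex and 2-homogeneous, and $0\leqslant h\leqslant B^2/2$.

Let $h$ be differentiable at $x$, and take a maximizing sequence $(s_j,R_j,V_j)$. The vectors $s_jR_j$ are approximate subgradients at $x$ with vanishing error, so they converge to $\nabla h(x)$. Let $a_j$ be the action that the algorithm plays after the $j$-th history. Extending this history by $u/s_j$ and maximizing over $u$ gives

$$h(x')\geqslant s_j\langle R_j,x'\rangle-s_j^2V_j/2+\tfrac12N(a_j,x')^2 .$$

Taking $x'=x$ shows that $N(a_j,x)\to0$. Hence $a_j\to\mathfrak a(x)$ by Lemma 2.3, and the limit of the inequality is (2).

(ii) Choose a unit vector $v$ with $\langle v,x\rangle>0$ on $\operatorname{cl}\mathcal K\setminus\{0\}$. On $\operatorname{cl}\mathcal K$, set

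$$\psi(x)=2\|x\|_2-\sqrt{\delta(x)\langle v,x\rangle},\qquad g=\bar h+\varepsilon^2\psi^2/8,$$

where $\bar h$ is the lower semicontinuous extension of $h$. Set $g=+\infty$ elsewhere. The function $\psi$ is convex and lies between $\|x\|_2$ and $2\|x\|_2$. Thus $g$ is a 2-homogeneous regularizer.

Fix $e\in\mathcal K$. At a nonzero boundary point $x$, we have $\delta(x+t(e-x))\geqslant t\delta(e)$. The derivative of $\psi^2$ in this direction is therefore $-\infty$. Consequently, $g$ has subgradients only on $\mathcal K\cup\{0\}$. Put $\mathfrak a(0)=\mathfrak a(e)$.

For $x\in\mathcal K$, inequality (1) follows from (2), with boundary points $x'$ reached as limits along segments. For $x=0$, homogeneity shows that each $y\in\partial g(0)$ is nonpositive on $\operatorname{dom}g$. Moreover, (2) at $te$, with $t\to0$, gives $h(x')\geqslant\frac12N_e(x')^2$. Thus (1) also holds at the origin, and Lemma 3.1 applies. □

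## 5. Bounded payoff vectors

We now assume $\|u_t\|\leqslant1$. The algorithm to be matched need not be adaptive, and the action set may be unbounded.

Recall that a convex function has a second-order expansion at almost every point. Its distributional Hessian dominates the resulting pointwise Hessian (Evans and Gariepy, 1992, Chapter 6).

**Definition 5.1.** A convex function $h\colon\mathcal K\to\mathbb R_+$ is *locally curved* if, at almost every $x\in\mathcal K$,

$$\nabla^2h(x)[z,z]\geqslant N_x(z)^2,\qquad z\in\mathbb R^d.$$

**Lemma 5.2.** *Let $h$ be locally curved, and let $[x,x+z]\subset\mathcal K$. Then $t\mapsto h(x+tz)$ is strongly convex on $[0,1]$ with constant $\min_tN_{x+tz}(z)^2$.*

*Proof.* The second derivative in direction $z$ of a mollification of $h$ is at least the corresponding mollification of $y\mapsto N_y(z)^2$. Both functions are continuous, so we may let the mollification radius tend to zero. □

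**Theorem 5.3.** *For $B\colon\mathcal K\to\mathbb R_+$, the following are equivalent.*

*(i) Some algorithm satisfies, for every $x\in\mathcal K$,*

$$\limsup_{T\to\infty}\frac1{\sqrt T}\sup_{u_1,\dots,u_T}\langle R_T,x\rangle\leqslant B(x).$$

*(ii) There is a locally curved 2-homogeneous function $h\leqslant B^2/2$.*

*(iii) There is a regularizer such that, for every $x\in\mathcal K$ and $\varepsilon>0$, (FTRL) guarantees*

$$\langle R_T,x\rangle\leqslant A(x,\varepsilon)+(B(x)+\varepsilon)\sqrt{V_T},\qquad T\geqslant1,$$

*for some finite constant $A(x,\varepsilon)$.*

The regularizer is obtained by adding a subquadratic term to $h$. The construction is given in Appendix A.

**Proposition 5.4.** *Let $h$ be locally curved and 2-homogeneous, and let $\mathcal X=\{x:\delta(x)\geqslant4\}$. There is a strictly convex function $G\geqslant\|\cdot\|_2^{3/2}$ on $\mathcal K$ such that $G(sx)/s^2\to h(x)$ locally uniformly as $s\to\infty$, and*

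$$D_G(x',x)\geqslant\lambda N_x(x')-\lambda^2/2,\qquad x\in\mathcal X,\ x'\in\mathcal K,\ \lambda\in[0,1].$$

*Proof of Theorem 5.3.* Clearly (iii) implies (i).

Assume (ii). The restriction of $G$ to $\mathcal X$, or to any nonempty closed convex subset of $\mathcal X$, is a regularizer satisfying (1). Use the restriction to $\mathcal X$, and put $b=B(x)+\varepsilon$. There is $s_0>0$ such that $sx\in\mathcal X$ and $G(sx)\leqslant s^2b^2/2$ for all $s\geqslant s_0$. For these values of $s$, Lemma 3.1 gives

$$\langle R_T,x\rangle\leqslant\frac{sb^2}2+\frac{V_T}{2s}.$$

The choice $s=s_0+\sqrt{V_T}/b$ proves (iii).

Assume (i). Define

$$H(x)=\sup\{\langle R_t,x\rangle-t/2\},\qquad H_s(x)=\frac{H(sx)}{s^2},\qquad h=\limsup_{s\to\infty}H_s,$$

where the supremum is over all histories of all lengths $t\geqslant0$.

The worst-case value of $\langle R_t,x\rangle$ is nondecreasing in $t$, because Nature can play zero. Thus (i) gives $\langle R_t,x\rangle\leqslant A+(B(x)+\varepsilon)\sqrt t$ for all $t$, with $A$ depending on $x$ and $\varepsilon$. Hence

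$$0\leqslant H_s(x)\leqslant A/s+(B(x)+\varepsilon)^2/2.$$

It follows that $h$ is convex, 2-homogeneous and at most $B^2/2$.

Let $h$ have a second-order expansion at $x$. Fix $\eta>0$, put $S=\nabla^2h(x)+\eta I$, and let

$$\varphi(x+z)=h(x)+\langle\nabla h(x),z\rangle+\tfrac12S[z,z].$$

On a small closed ball around $x$, the function $h-\varphi$ has a unique maximum at $x$.

Choose $s_j\to\infty$ with $H_{s_j}(x)\to h(x)$. These convex functions are pointwise bounded. After extraction, they converge locally uniformly to a function that is at most $h$ and agrees with $h$ at $x$. The maximizers $x_j$ of $H_{s_j}-\varphi$ on the ball therefore converge to $x$.

Put $X_j=s_jx_j$ and $Y_j=s_j\nabla\varphi(x_j)$. For some $r>0$ and all large $j$, maximality gives

$$H(X_j+z)\leqslant H(X_j)+\langle Y_j,z\rangle+\tfrac12S[z,z],\qquad\|z\|_2\leqslant rs_j.\tag{3}$$

In particular, $H$ is differentiable at $X_j$, with gradient $Y_j$. We can thus choose a history such that

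$$\langle R_t,X_j\rangle-t/2\geqslant H(X_j)-1/j,\qquad\|R_t-Y_j\|_2\leqslant1/j.$$

Let $a_j$ be the next action. Extending the history by one stage bounds $H(X_j+z)$ from below. Comparison with (3) yields

$$N(a_j,X_j+z)\leqslant\tfrac12+\tfrac12S[z,z]+(1+\|z\|_2)/j.\tag{4}$$

Taking $z=0$ gives $N(a_j,x_j)\to0$, so $a_j\to\mathfrak a(x)$ by Lemma 2.3. Since $N(a_j,\cdot)$ is a seminorm, $N(a_j,z)$ is at most the average of $N(a_j,X_j\pm z)$. Passing to the limit in (4), we get

$$N_x(z)\leqslant\tfrac12+\tfrac12S[z,z],\qquad z\in\mathbb R^d.$$

Rescaling $z$ gives $N_x(z)^2\leqslant S[z,z]$. Letting $\eta\to0$ proves (ii). □

**Corollary 5.5.** *For every determinate cone, assertion (iii) holds with some finite function $B$.*

*Proof.* For $i\geqslant0$, let $\mathcal S_i$ be the set of $x\in\mathcal K$ with $2^{-i-1}\leqslant\delta(x)/\|x\|_2\leqslant2^{-i}$. By continuity and compactness, there is $c_i\geqslant0$ such that $N_x(z)^2\leqslant c_i\|z\|_2^2$ on $\mathcal S_i$. Set

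$$h(x)=\sum_{i\geqslant0}c_i\big(\|x\|_2-2^{i-1}\delta(x)\big)_+^2 .$$

This sum is locally finite, convex and 2-homogeneous. On $\mathcal S_i$, the $i$-th bracket is at least $\|x\|_2/2$. Since $\delta$ is concave, almost everywhere on this set we have

$$\nabla^2h(x)[z,z]\geqslant c_i\|z_\perp\|_2^2\geqslant N_x(z_\perp)^2=N_x(z)^2,$$

where $z_\perp$ is the component of $z$ orthogonal to $x$. □

In Example 2.2(iii), this gives a single algorithm on $\mathbb R^n$ with regret $O(1+\sqrt{V_T})$ against every affine strict Euclidean contraction. The constant depends on the contraction.

## 6. Online linear optimization

We keep the assumption $\|u_t\|\leqslant1$ and consider Example 2.2(i). Call $B\colon\operatorname{int}\mathcal A\to\mathbb R_+$ *achievable* if its homogeneous extension $(\xi a,\xi)\mapsto\xi B(a)$ satisfies the assertions of Theorem 5.3.

**Corollary 6.1.** *The function $B$ is achievable if and only if $B\geqslant\beta$ for a nonnegative convex function $\beta$ that satisfies, almost everywhere,*

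$$\beta(a)\,\nabla^2\beta(a)[z,z]\geqslant\|z\|_*^2,\qquad z\in\mathbb R^n.$$

*Here $\|\cdot\|_*$ is the dual of the payoff norm.*

*Proof.* The nonnegative convex 2-homogeneous functions on $\mathcal K$ are the functions $h(w,\xi)=\frac12\xi^2\beta(w/\xi)^2$, with $\beta$ nonnegative and convex. Put $a=w/\xi$ and $z=\dot w-\dot\xi a$. Then $N_{(w,\xi)}(\dot w,\dot\xi)=\|z\|_*$, and the second derivative of $h$ in direction $(\dot w,\dot\xi)$ is

$$\big(\dot\xi\beta(a)+\langle\nabla\beta(a),z\rangle\big)^2+\beta(a)\nabla^2\beta(a)[z,z].$$

For fixed $z$, the minimum of the square over $\dot\xi$ is zero. □

For $c>0$, define $\beta_c$ on $\mathbb R_+$ by

$$\beta_c\Big(c\int_0^ve^{s^2/2}\,ds\Big)=ce^{v^2/2},\qquad v\geqslant0.$$

It solves $\beta\beta''=1$, with $\beta(0)=c$ and $\beta'(0)=0$. The number $\gamma=\min_c\beta_c(1)\approx1.307$ is the constant of Harvey et al. (2020).

**Corollary 6.2.** *Let the payoff norm be Euclidean.*

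*(i) On $\mathbb R^n$, a radial function $B$ is achievable if and only if $B\geqslant\beta_c(\|\cdot\|_2)$ for some $c>0$.*

*(ii) On the unit ball, for each $\varepsilon>0$, some algorithm has regret at most $A(n,\varepsilon)+(\gamma+\varepsilon)\sqrt{V_T}$ against all comparators. The constant $\gamma$ cannot be decreased.*

*Proof.* The Hessian of $\beta_c(\|\cdot\|_2)$ at radius $r$ has eigenvalues $\beta_c''(r)$ and $\beta_c'(r)/r$. The second is at least the first, because $\beta_c''$ decreases. This proves sufficiency in (i).

For (ii), take the minimizing $c$. Restrict the regularizer to the cone over the ball of radius $1-\eta$, and divide the resulting actions by $1-\eta$. The convergence in Proposition 5.4 is uniform over this smaller ball. The claimed bound follows when $\eta$ is small.

For necessity, restrict Nature to a line and project the actions, which reduces the problem to $n=1$. Averaging $h(w,\xi)$ and $h(-w,\xi)$ makes $\beta$ even. On the positive half-line, $(\beta')^2$ is nondecreasing, and its derivative is at least $2\beta'/\beta$ almost everywhere. Hence $c=\beta(0)$ is positive and $(\beta')^2\geqslant2\log(\beta/c)$. Integrating gives $\beta\geqslant\beta_c$, which proves both lower bounds. □

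## 7. Internal regret

From now on, $\mathcal A=\Delta_n$, the payoff norm is $\ell^\infty$, and $\rho(a,u)_{ij}=a(i)(u(j)-u(i))$.

In this section, comparators are nonnegative matrices $x$ with zero diagonal. We denote their rows by $x_i$ and their row sums by $m_i$. An oracle is given by any distribution $a$ satisfying

$$\sum_ia(i)x_{ij}=a(j)m_j,\qquad1\leqslant j\leqslant n.\tag{5}$$

It obeys $N_x(z)\leqslant2\sum_ia(i)\|z_i\|_1$.

The usual factor $\log n$ pays for rows that are spread over many actions. Equation (5) limits how much weight the oracle can give to such rows. Indeed, if $\sum_jm_j^2\leqslant1$, Hölder's inequality gives

$$\sum_j(a(i)x_{ij})^{2/3}\leqslant\sum_j(a(j)m_j)^{2/3}\leqslant1.$$

Writing $\Theta(y)=\max\{1,\sum_jy_j^{2/3}\}$, we deduce that

$$\sum_ia(i)^2\Theta(x_i)\leqslant1.\tag{6}$$

For a nonnegative row $y$ with sum $m$, define

$$g_0(y)=m^2+\sum_{l\geqslant3}l2^{-l}\Big(\sum_jy_j^{1+1/l}+m-2^{-l}\Big)_+ .$$

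This function is convex and continuous.

**Lemma 7.1.** *If $m\leqslant1$, then $g_0(y)\leqslant9m^2\log_2(2/m)$, and every $y'\geqslant0$ satisfies*

$$\|y'-y\|_1^2\leqslant513\,\Theta(y)D_{g_0}(y',y).$$

*Proof.* If $m=0$, then $g_0(y)=0$, and the term $m^2$ gives the second claim. Suppose that $m>0$.

Each bracket is at most $2m$, and vanishes unless $2^{-l}<2m$. The first claim follows from the identity $\sum_{l\geqslant L}l2^{-l}=(L+1)2^{1-L}$.

Choose $l\geqslant3$ with $2^{2-l}<m\leqslant2^{3-l}$. The $l$-th bracket is positive near $y$, so the divergence of that term is at least the divergence of $l2^{-l}\sum_jy_j^{1+1/l}$. Put $m'=\|y'\|_1$ and $b=\sum_j(y_j-y'_j)_+$. Keeping only the decreasing coordinates and applying the Cauchy–Schwarz inequality gives

$$D_{g_0}(y',y)\geqslant(m'-m)^2+\frac{2^{-l}b^2}{2\sum_jy_j^{1-1/l}}.$$

By Hölder's inequality,

$$\sum_jy_j^{1-1/l}\leqslant m^{1-3/l}\Theta(y)^{3/l}\leqslant64\cdot2^{-l}\Theta(y).$$

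Thus $D_{g_0}(y',y)\geqslant(m'-m)^2+b^2/(128\Theta(y))$. Since $\|y'-y\|_1=m'-m+2b$, another application of Cauchy–Schwarz proves the second claim. □

Set

$$G(x)=\sum_ig_0(x_i),\qquad f(x)=\inf_{s>0}s\big(1+G(x/s)\big).$$

**Theorem 7.2.** *For arbitrary payoff vectors, (FTRL) with regularizer $(46f)^2/2$ on the nonnegative orthant guarantees*

$$\operatorname{Reg}^{(k)}_T\leqslant460\sqrt{k\log_2(2k)\sum_{t=1}^T\|u_t\|_\infty^2},\qquad T\geqslant1,\ 1\leqslant k\leqslant n.$$

*Proof.* Since $G(x)\geqslant\sum_im_i^2$, the infimum is attained for $x\ne0$. The function $f$ is continuous, convex and positively homogeneous. For every action $a$,

$$f(x)\geqslant2\Big(\sum_im_i^2\Big)^{1/2}\geqslant N(a,x).\tag{7}$$

Let $x\ne0$, let $s$ be a minimizer, and put $\hat x=x/s$. For $p\in\partial f(x)$, we have $\langle p,z\rangle\leqslant f(z)\leqslant1+G(z)$, with equalities at $z=\hat x$. Hence $p\in\partial G(\hat x)$, and

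$$1+G(z)-\langle p,z\rangle\geqslant D_G(z,\hat x).$$

Taking $z=0$ shows that the squared row sums of $\hat x$ add up to at most one. We may therefore apply (6) and Lemma 7.1 at $\hat x$. By Cauchy–Schwarz,

$$N_x(z)^2\leqslant4\sum_i\frac{\|z_i-\hat x_i\|_1^2}{\Theta(\hat x_i)}\leqslant46^2\big(1+G(z)-\langle p,z\rangle\big).$$

For $x'\ne0$, take $z=x'/s'$, where $s'$ is a minimizer for $f(x')$. Since $s'\leqslant f(x')$, we obtain

$$N_x(x')^2\leqslant46^2f(x')\big(f(x')-\langle p,x'\rangle\big).$$

Lemma 3.3, applied to $46f$, gives (1) at $x$. At the origin, (1) follows from (7). Lemma 3.1 now gives $\langle R_T,x\rangle\leqslant46f(x)\sqrt{V_T}$ on the orthant.

Finally, let $x$ be the off-diagonal part of the matrix of a map that moves at most $k$ points. Take $s=\sqrt{k\log_2(2k)}\in[1,k]$. Lemma 7.1 gives $G(x/s)\leqslant9$, so $f(x)\leqslant10s$. □

## 8. Swap regret

For $k=n$, Theorem 7.2 has the classical order. A different regularizer removes the remaining logarithm.

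**Theorem 8.1.** *There is a universal constant $C$ such that, for every $n\geqslant2$, (FTRL) with a suitable 2-homogeneous regularizer guarantees, for arbitrary payoff vectors,*

$$\operatorname{Reg}^{(n)}_T\leqslant C\sqrt{n\sum_{t=1}^T\|u_t\|_\infty^2},\qquad T\geqslant1.$$

The regularizer comes from a martingale inequality.

**Proposition 8.2.** *There is a universal constant $C_0\geqslant4$ with the following property. Let $(Q_t)_{0\leqslant t\leqslant\tau}$ be a martingale of positive stochastic $n\times n$ matrices on a finite probability space. Let $a_t$ be the invariant distribution of $Q_t$. Then*

$$\mathbb E\sum_{t<\tau}\|a_t(Q_{t+1}-Q_t)\|_1^2\leqslant C_0n.$$

*Proof of Theorem 8.1.* Use the cone of Example 2.2(ii), and put $M=C_0n$. Let $U(Q)\in[0,M]$ be the supremum of the above expectation over all such martingales starting at $Q$. Write $a=\mathfrak a(Q)$. Concatenating martingales gives

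$$U(Q)\geqslant\mathbb E\big[U(\tilde Q)+\|a\tilde Q-a\|_1^2\big]$$

for every finitely supported, positive stochastic $\tilde Q$ with mean $Q$. In particular, $U$ is concave.

Suppose that $U$ is differentiable at $Q$. Let $\tilde Q=Q'$ with probability $\varepsilon$, and $\tilde Q=Q-\frac\varepsilon{1-\varepsilon}(Q'-Q)$ otherwise. Letting $\varepsilon\to0$ yields

$$D_{-U}(Q',Q)\geqslant\|aQ'-a\|_1^2.$$

Define $f(sQ)=s(2M-U(Q))/\sqrt M$. This function is convex and positively homogeneous, and $s\sqrt M\leqslant f(sQ)\leqslant2s\sqrt M$. At a point $sQ$ of differentiability,

$$f(s'Q')-\langle\nabla f(sQ),s'Q'\rangle\geqslant\frac{s'\|aQ'-a\|_1^2}{\sqrt M}.$$

Moreover, $N_{sQ}(s'Q')=s'\|aQ'-a\|_1\leqslant2s'$. Both hypotheses of Lemma 3.3 hold, so $f^2/2$ is curved.

Apply Theorem 4.1(ii) with $\varepsilon=1$. It gives $\langle R_T,Q\rangle\leqslant(2\sqrt M+\sqrt n)\sqrt{V_T}$ for every positive stochastic $Q$, and hence for every stochastic $Q$ by continuity. □

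8.1. **The martingale inequality.** A single row can have squared $\ell^1$ variation of order $\log n$, but only if it starts out spread over many states. Suppose that such a row also has large invariant weight. Then the chain must quickly gather mass from many states and return it to that row. We show that few rows are ever in this situation during a martingale.

Put $\Delta_t(i,j)=(Q_t(i,j)-Q_{t+1}(i,j))_+$. The intervals

$$I_\ell=(e^{1-2\ell},e^{1-\ell}],\qquad\ell=1,2,4,8,\dots,$$

partition $(0,1]$. Since row sums are constant,

$$\|a_t(Q_{t+1}-Q_t)\|_1\leqslant2\sum_\ell Y^\ell_t,\qquad Y_t^\ell=\sum_{i,j:\,Q_t(i,j)\in I_\ell}a_t(i)\Delta_t(i,j).\tag{8}$$

We will use the norm $[Y]=(\mathbb E\sum_tY_t^2)^{1/2}$.

Fix $\ell$, and define

$$W_t(i)=\sum_{j:\,Q_t(i,j)\in I_\ell}\frac{\Delta_t(i,j)^2}{Q_t(i,j)},\qquad\mu_t(i)=\sum_j\min\{Q_t(i,j),e^{1-\ell}\}\leqslant1.$$

By Cauchy–Schwarz, the contribution to $Y_t^\ell$ of any set $J$ of rows has square at most

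$$\Big(\sum_{i\in J}a_t(i)\mu_t(i)\Big)\Big(\sum_{i\in J}a_t(i)W_t(i)\Big).\tag{9}$$

**Lemma 8.3.** *For each row $i$ and each stopping time $\sigma$, possibly infinite,*

$$\mathbb E\sum_{\sigma\leqslant t<\tau}W_t(i)\leqslant6\ell\,\mathbb E\big[\mu_\sigma(i)\mathbb 1_{\sigma\leqslant\tau}\big].$$

*Proof.* Let $\chi$ be the concave $C^1$ function on $[0,1]$ with $\chi(0)=0$ and $\chi'(1)=0$, whose second derivative is $-1/y$ on $(e^{-2\ell},e^{1-\ell})$ and zero elsewhere. Then

$$0\leqslant\chi(y)\leqslant(\ell+1)\min\{y,e^{1-\ell}\}.$$

Let $y\in I_\ell$ and $0\leqslant\Delta\leqslant y$. We have $-\chi''\geqslant1/y$ on $(y-\Delta/2,y)$. Therefore

$$\chi(y)-\chi'(y)\Delta-\chi(y-\Delta)\geqslant\frac1y\int_0^{\Delta/2}(\Delta-s)\,ds=\frac{3\Delta^2}{8y}.$$

For all other increments, the corresponding remainder is nonnegative. Sum over the entries of row $i$ and over $t\geqslant\sigma$. The linear terms have expectation zero, and $\frac83(\ell+1)\leqslant6\ell$. □

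In particular, (9) gives $[Y^\ell]^2\leqslant6\ell n$ for every $\ell$. We need a better estimate when $\ell$ is large. Put

$$L=\lceil\ell^{2/3}\rceil,\qquad K=e^{\ell/2}.$$

Fix a universal $\ell_0\geqslant2$ such that, for all $\ell\geqslant\ell_0$,

$$\ell^L\leqslant e^{\ell/8},\qquad e^{-\ell/8}+e^{1-\ell/2}\leqslant1/L.$$

**Lemma 8.4.** *Let $\ell\geqslant\ell_0$. There is an adapted nondecreasing family of sets $E_t$ of rows such that $\mathbb E|E_\tau|\leqslant ne^{-\ell/8}$ and*

$$\sum_{i\in J_t}a_t(i)\mu_t(i)\leqslant\frac2L,\qquad\text{where }J_t=\{i\notin E_t:a_t(i)\geqslant e^{-\ell/8}\}.$$

*Proof.* Define row vectors recursively by

$$v_t^{0}(j)=1,\qquad v_t^{s+1}(j)=\min\Big\{K,\ \max_{t'\leqslant t}(v_{t'}^{s}Q_{t'})(j)\Big\}.$$

Each process $v^s$ is adapted and nondecreasing in $t$. Hence $Z_t(j)=(v_t^sQ_t)(j)$ is a nonnegative submartingale. Integrating Doob's maximal inequality between $1$ and $K$ gives

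$$\mathbb E\,v_\tau^{s+1}(j)\leqslant1+(\ell/2)\,\mathbb EZ_\tau(j).$$

Since $\sum_jZ_\tau(j)=\|v_\tau^s\|_1$, induction yields $\mathbb E\|v_\tau^s\|_1\leqslant n\ell^s$. Set

$$E_t=\Big\{i:\sum_{s=0}^{L-1}v_t^s(i)\geqslant e^{\ell/4}\Big\}.$$

Markov's inequality gives $\mathbb E|E_\tau|\leqslant n\ell^Le^{-\ell/4}\leqslant ne^{-\ell/8}$.

Now fix $t$ and a realization of the martingale. Let $(X_s)_{s\in\mathbb Z}$ be a stationary Markov chain with transition matrix $Q_t$, and denote its law by $P$. Let $\Lambda=\{j:a_t(j)\leqslant1/K\}$. By induction on $s$, using that probabilities are at most one,

$$P(X_{-s}\in\Lambda,\ X_0=i)\leqslant v_t^s(i)/K.$$

The set $J_t$ has at most $e^{\ell/8}$ elements, none of them in $E_t$. Consequently,

$$P\big(X_0\in J_t,\ X_{-s}\in\Lambda\text{ for some }0\leqslant s<L\big)\leqslant e^{\ell/8}e^{\ell/4}/K=e^{-\ell/8}.$$

Next, consider the event

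$$\{X_1\in\Lambda\}\cap\{X_{-s}\notin\Lambda\text{ for all }0\leqslant s<L\}.$$

Its time shifts by $0,\dots,L-1$ are pairwise disjoint, so its probability is at most $1/L$. Adding the two estimates gives

$$\sum_{i\in J_t}a_t(i)Q_t(i,\Lambda)=P(X_0\in J_t,\ X_1\in\Lambda)\leqslant1/L+e^{-\ell/8}.$$

At most $K$ states lie outside $\Lambda$. Hence $\mu_t(i)\leqslant Q_t(i,\Lambda)+e^{1-\ell/2}$, and the claim follows. □

*Proof of Proposition 8.2.* For $\ell\ge\ell_0$, split $Y_t^\ell$ into the contributions of three groups of rows.

*Rows in $E_t$.* Apply Lemma 8.3 from the first time that a row enters this set. By (9), the squared norm of this contribution is at most

$$6\ell\,\mathbb E|E_\tau|\leqslant6\ell ne^{-\ell/8}.$$

*Rows outside $E_t\cup J_t$.* These satisfy $a_t(i)<e^{-\ell/8}$. Inequality (9) and Lemma 8.3 with $\sigma=0$ give the same bound.

*Rows in $J_t$.* By Lemma 8.4, these satisfy

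$$a_t(i)\leqslant\min\Big\{1,\frac2{L\mu_t(i)}\Big\}\leqslant\sum_{q=0}^{\lfloor\log_2L\rfloor}2^{1-q}\,\mathbb 1\big\{\mu_t(i)\leqslant2^{q+1}/L\big\}.$$

For each $i$ and $q$, apply Lemma 8.3 from the first time that $\mu_t(i)\leqslant2^{q+1}/L$. This gives

$$\mathbb E\sum_t\sum_{i\in J_t}a_t(i)W_t(i)\leqslant\frac{24n\ell(1+\log_2L)}L.$$

The first factor in (9) is at most $2/L$. The squared norm of this contribution is therefore at most $48n\ell(1+\log_2L)/L^2$.

Altogether, $[Y^\ell]=O(\sqrt n\,\ell^{-1/6}\sqrt{\log\ell})$ for $\ell\geqslant\ell_0$, which is summable over powers of two. For the finitely many smaller levels, use $[Y^\ell]\leqslant\sqrt{6\ell n}$. The triangle inequality in (8) completes the proof. □

8.2. **Lower bounds.** The converse in Theorem 5.3 shows that the orders obtained for internal and swap regret are optimal.

**Proposition 8.5.** *Let $1\leqslant k\leqslant n/2$. Every algorithm satisfies*

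$$\Gamma:=\limsup_{T\to\infty}\frac1{\sqrt T}\sup_{\|u_t\|_\infty\leqslant1}\operatorname{Reg}^{(k)}_T\geqslant\sqrt k.$$

*In particular, the corresponding constant for swap regret is at least $\sqrt{\lfloor n/2\rfloor}$.*

*Proof.* We may assume that $\Gamma$ is finite. For $p\in[0,1]^k$, let $Q(p)$ be block diagonal. Its first $k$ blocks have size two, and both rows of block $b$ equal $(p_b,1-p_b)$. The remaining states are absorbing. Each $Q(p)$ is a convex combination of maps that move $k$ points.

For a positive distribution $\pi$, put $Q^\varepsilon(p)=(1-\varepsilon)Q(p)+\varepsilon\Pi$, where every row of $\Pi$ is $\pi$. Since $\operatorname{Reg}^{(n)}_T\leqslant n\operatorname{Reg}^{(k)}_T$, Theorem 5.3 provides a single locally curved function $h$ such that

$$0\leqslant h(Q^\varepsilon(p))\leqslant\Gamma^2(1+\varepsilon n)^2/2$$

for all $p$, $\pi$ and $\varepsilon\in(0,1)$.

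The limit $F(p)=\lim_{\varepsilon\to0}h(Q^\varepsilon(p))$ is the value at $Q(p)$ of the lower semicontinuous extension of $h$ (Rockafellar, 1970, Theorem 7.5). In particular, it does not depend on $\pi$.

The invariant distribution of $Q^\varepsilon(p)$ gives block $b$ the same mass $\pi(b)$ as $\pi$ does. By Lemma 5.2, $h(Q^\varepsilon(p))$ is strongly convex in $p_b$ with constant $4(1-\varepsilon)^2\pi(b)^2$. Let $\varepsilon\to0$, and then $\pi(b)\to1$. This shows that $F$ is 4-strongly convex in each coordinate separately.

The average of $F$ over the vertices of the cube therefore exceeds its value at the center by at least $k/2$. Since $0\leqslant F\leqslant\Gamma^2/2$, we get $\Gamma^2\geqslant k$. □

## 9. Conclusion and perspectives

On determinate cones, FTRL with a constant regularizer loses nothing in the leading coefficient of anytime $\sqrt T$ bounds, and it adapts to the realized payoff norms. The condition that describes these bounds is curvature along the oracle. For internal and swap regret, this condition takes the stationarity of the played distribution into account, which is what removes the logarithmic factors.

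Several questions remain. The regularizer of Theorem 8.1 is defined through an extremal problem, and our proof gives a large constant, so an efficient algorithm with swap regret $O(\sqrt{nT})$ is still to be found. For intermediate $k$, a factor $\sqrt{\log k}$ separates Theorem 7.2 from Proposition 8.5. Finally, our converse theorems do not cover non-unique oracles, or problems in which Nature's action set is not symmetric.

## References

J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and low-regret learning are equivalent. In *COLT*, 2011.

G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

A. Blum and Y. Mansour. From external to internal regret. *J. Mach. Learn. Res.*, 8:1307–1324, 2007.

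N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Mach. Learn.*, 51:239–261, 2003.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*, 2024.

C. Dann, Y. Mansour, M. Mohri, J. Schneider, and B. Sivan. Rate-preserving reductions for Blackwell approachability. *arXiv:2406.07585*, 2024.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. In *COLT*, 2025.

G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. *arXiv:2610.39531*, 2026.

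S. Hart and A. Mas-Colell. A general class of adaptive strategies. *J. Econom. Theory*, 98:26–54, 2001.

N. J. A. Harvey, C. Liaw, E. A. Perkins, and S. Randhawa. Optimal anytime regret for two experts. In *FOCS*, 2020.

S. Ito. A tight lower bound and efficient reduction for swap regret. In *NeurIPS*, 2020.

J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. *arXiv:2612.35471*, 2026.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20:326–350, 1975.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

G. Stoltz. *Incomplete information and internal regret in prediction of individual sequences*. PhD thesis, Université Paris-Sud, 2005.

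G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Mach. Learn.*, 59:125–159, 2005.

Z. Zhang, A. Cutkosky, and I. C. Paschalidis. PDE-based optimal strategy for unconstrained online learning. In *ICML*, 2022.

Z. Zhang, H. Yang, A. Cutkosky, and I. C. Paschalidis. Improving adaptive online learning using refined discretization. In *ALT*, 2024.

## Appendix A. Proof of Proposition 5.4

For $x\in\mathcal X$, put $r(x)=\sqrt{\delta(x)}$, so that $r(x)\leqslant\delta(x)/2$. Define

$$\omega(x)=\sup\big\{N_x(z)^2-N_y(z)^2:\ \|y-x\|_2\leqslant r(x),\ \|z\|_2=1\big\}.$$

Partition $\mathcal X$ into the sets

$$\mathcal X_{ij}=\big\{x\in\mathcal X:\ 2^{-i-1}<\delta(x)/\|x\|_2\leqslant2^{-i},\quad2^j\leqslant\|x\|_2<2^{j+1}\big\},\qquad i,j\geqslant0.$$

Let $c_{ij}$ be the supremum of $\omega+1/\delta$ on $\mathcal X_{ij}$, with $c_{ij}=0$ if this set is empty.

Fix $i$. After division by $\|x\|_2$, the points in the definition of $\omega$ lie in a fixed compact subset of $\mathcal K$, at distance at most $2^{-j/2}$ from $x/\|x\|_2$. Since $N_x$ is continuous in $x$ and constant along rays, $c_{ij}$ is finite and tends to zero as $j\to\infty$.

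On $\mathcal K$, set

$$q_j(y)=\sqrt{4^j+\|y\|_2^2}-2^j,\qquad\kappa(y)=32\sum_{i,j\geqslant0}c_{ij}2^j\Big(q_j(y)-\frac{2^i\delta(y)}{30}\Big)_+,$$

and let $G=h+\kappa+\|\cdot\|_2^{3/2}$.

*Growth.* Each term of $\kappa$ is convex. Since $q_j(y)\leqslant\min\{\|y\|_2,\|y\|_2^2/2^{j+1}\}$, a term vanishes unless

$$2^i\leqslant30\|y\|_2/\delta(y)\qquad\text{and}\qquad2^j\leqslant15\|y\|_2^2/\delta(y).$$

The sum is therefore locally finite. For $x$ in a compact subset of $\mathcal K$, there is a constant $C$ such that

$$\kappa(sx)\leqslant Cs\sum_{i\leqslant C}\ \sum_{2^j\leqslant Cs}c_{ij}2^j=o(s^2).$$

This proves that $G(sx)/s^2\to h(x)$ locally uniformly.

*Curvature.* Let $x\in\mathcal X_{ij}$ and $\|y-x\|_2\leqslant r(x)$. Then

$$2^{j-1}\leqslant\|y\|_2\leqslant3\cdot2^j,\qquad\delta(y)\leqslant3\cdot2^{j-i}.$$

It follows that $q_j(y)\geqslant2^j/9>2^i\delta(y)/30$. Moreover, the smallest eigenvalue of $\nabla^2q_j(y)$ is

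$$4^j(4^j+\|y\|_2^2)^{-3/2}\geqslant2^{-j}/32.$$

Thus $\kappa$ is $c_{ij}$-strongly convex on this ball. Together with Lemma 5.2, this gives

$$D_G(x+z,x)\geqslant\tfrac12\Big(N_x(z)^2+\frac{\|z\|_2^2}{r(x)^2}\Big),\qquad\|z\|_2\leqslant r(x).$$

If $x+z\in\mathcal K$ and $\|z\|_2=\theta r(x)$ with $\theta>1$, convexity gives

$$D_G(x+z,x)\geqslant\theta D_G(x+z/\theta,x)\geqslant\tfrac\theta2\big(N_x(z/\theta)^2+1\big)\geqslant N_x(z).$$

In both cases, $D_G(x+z,x)\geqslant\lambda N_x(z)-\lambda^2/2$ for every $\lambda\in[0,1]$. Since $N_x(z)=N_x(x+z)$, the proof is complete. □
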